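\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage{mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\DeclareMathOperator{\cp}{cap}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\Mp}{\mathcal M^+}
\newcommand{\Mm}{\mathcal M^-}
\newcommand{\lc}{\mathrm{lc}}

\begin{document}
\title[On the subadditivity of capacity]{On the subadditivity of capacity for uniformly elliptic Bellman and Isaacs operators with constant coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $F(D^2u)$ be a uniformly elliptic, positively homogeneous operator in $\mathbb R^d$, $d\ge 2$, for which points have zero capacity. We prove that its capacity is subadditive if and only if the cone $\{F\le 0\}$ is convex. If the cone is not convex, then some compact set of positive capacity splits into two polar sets, and two closed sets can be thin at a point while their union is not. The Kellogg property holds nevertheless. As an application, consider a uniformly nondegenerate controlled process $dX=\sigma(\alpha)\,dW$ with bounded $\sigma$ and at least two non-proportional covariance matrices. We show that no Wiener test built on a subadditive capacity describes the boundary continuity of its maximal expected exit time.
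\end{abstract}

\maketitle

\section{Main results}
An exit time problem makes sense for any open set $G$, however rough. Rokhlin \cite{Rok12} showed that for a nonnegative running reward the value function is always lower semicontinuous and obeys the dynamic programming principle. This leads to the Bellman equation inside $G$. It leaves open which parts of the complement of $G$ the controller can ignore, and at which points the boundary condition is attained. For Brownian motion both questions are answered in terms of capacity, by the theorems of Wiener and Kellogg \cite{Lan72}. Wiener tests are also known for linear nondivergence equations with continuous coefficients \cite{Bau85}, \cite{DonKimKim24}, for the $p$-Laplacian \cite{KilMal94}, for Hessian equations \cite{Lab02} and for nonlocal equations \cite{KimLeeLee22}. In all these theories the capacity is subadditive: two small obstacles make a small obstacle.

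In this note we determine when subadditivity persists for uniformly elliptic Bellman and Isaacs operators with constant coefficients. For a controller who wants to avoid the obstacle, it fails as soon as the control is more than a change of time, and it fails even on null sets. Degenerate operators and variable coefficients are not considered.

Let $d\ge 2$ and let $\mathbb S$ be the space of symmetric $d\times d$ matrices. Throughout, $F:\mathbb S\to\mathbb R$ satisfies
\begin{equation}\label{eq:F}
F(tX)=tF(X),\qquad \lambda\tr N\le F(X+N)-F(X)\le\Lambda\tr N
\end{equation}
for $t\ge 0$, $N\ge 0$, with some $0<\lambda\le\Lambda$. These are exactly the uniformly elliptic Isaacs operators $\inf_u\sup_{u'}\tr(A^{u,u'}X)$. Differential inequalities are understood in the viscosity sense. A \emph{supersolution} is a lower semicontinuous function $\psi$ with values in $(-\infty,+\infty]$ such that $F(D^2\psi)\le 0$. This notion depends only on the cone
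$$\mathscr C=\{X\in\mathbb S:F(X)\le 0\}.$$
The equation $F(D^2u)=0$ is equivalent to a linear one when $\mathscr C$ is a half-space.

We write $B_r(y)$ for open balls and put $B_r=B_r(0)$. For a ball $B$ and a set $E\subset B$, call $\psi$ \emph{admissible} if it is a nonnegative supersolution in $B$ and $\psi\ge 1$ on $E$. Let $R^B_E$ be the pointwise infimum of the admissible functions, and let $\widehat R^B_E$ be its lower semicontinuous envelope. Fix $x_0$ with $|x_0|=3/2$ and define the \emph{capacity}
$$\cp E=R^{B_2}_E(x_0),\qquad E\subset\overline B_1.$$
This is a variant of the nonvariational capacities of \cite{Lab00}, \cite{LeeLee23}. For a closed set $K$ and $y\in K$ put $R_{y,r}=R^{B_{2r}(y)}_{K\cap\overline B_r(y)}$. We say that $K$ is \emph{thin} at $y$ if $\widehat R_{y,r}(y)<1$ for some $r>0$, and hence for all smaller $r$.

\begin{theorem}\label{th:1}
Assume \eqref{eq:F} and $\cp\{0\}=0$. The following conditions are equivalent:
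\begin{itemize}
\item[(i)] the cone $\mathscr C$ is convex;
\item[(ii)] the capacity is countably subadditive;
\item[(iii)] the union of two sets of zero capacity has zero capacity;
\item[(iv)] for compact sets, $\cp K^1_n+\cp K^2_n\to 0$ implies $\cp(K^1_n\cup K^2_n)\to 0$;
\item[(v)] if two closed sets are thin at a point, then so is their union.
\end{itemize}
If $\mathscr C$ is not convex, then there exist a compact set $K\subset B_1$ with $\cp K>0$ and nonnegative supersolutions $u^1$, $u^2$ in $B_2$ such that $K=\{u^1=\infty\}\cup\{u^2=\infty\}$.
\end{theorem}

The assumption $\cp\{0\}=0$ excludes only the operators for which no closed set is thin at any point (see Section 2). The two polar sets in Theorem \ref{th:1} are of type $G_\delta$. The next result shows that they cannot both be of type $F_\sigma$, and that Kellogg's theorem survives the loss of subadditivity.

\begin{theorem}\label{th:2}
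Assume \eqref{eq:F}.
\begin{itemize}
\item[(a)] If $K,S\subset\overline B_1$ are compact and $\cp S=0$, then $\cp(K\cup S)=\cp K$. A countable union of compact sets of zero capacity has zero capacity.
\item[(b)] For any closed $K\subset\mathbb R^d$, the points of $K\cap\overline B_1$ at which $K$ is thin form a set of zero capacity.
\end{itemize}
\end{theorem}

Together these theorems show that, if $\cp\{0\}=0$ and $\mathscr C$ is not convex, then $\cp$ is not a Choquet capacity. Indeed, take $K$, $u^1$, $u^2$ from Theorem \ref{th:1} and $t>0$. The compact set $S=K\cap\{u^1\le t\}$ has zero capacity, and $K\setminus S$ is an increasing union of compact sets $L_n$. So $L_n\cup S$ increases to $K$, while $\cp(L_n\cup S)=\cp L_n\le u^1(x_0)/t$.

We return to the control problem. In the setting of \cite{Rok12} take zero drift, unit running reward and a Borel diffusion coefficient $\sigma(u)$, $u\in U$, with
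\begin{equation}\label{eq:sigma}
\lambda I\le a(u):=\tfrac12\sigma(u)\sigma(u)^{\mathsf T}\le\Lambda I .
\end{equation}
Here $U$ is a separable metric space, and the controls $\alpha$ are $U$-valued and progressively measurable for the filtration of the Brownian motion $W$. For $T>0$ and an open set $G$ put
$$X_s=x+\int_0^s\sigma(\alpha_r)\,dW_r,\quad \tau=\inf\{s\ge 0:X_s\notin G\}\wedge T,\quad V_G(x)=\sup_\alpha\mathsf E\tau .$$
The relevant operator is $F(X)=\inf_{u\in U}\tr(a(u)X)$, which corresponds to minimizing the probability of meeting an obstacle.

\begin{theorem}\label{th:3}
Assume \eqref{eq:sigma}.
\begin{itemize}
\item[(a)] For any open set $G$, the points of $\partial G\cap\overline B_1$ at which $V_G$ is discontinuous form a set of zero capacity.
\item[(b)] The matrices $a(u)$ are not all proportional if and only if there exist bounded open sets $G^1$, $G^2$ with $0\in\partial G^1\cap\partial G^2\cap\partial(G^1\cap G^2)$ such that $V_{G^1}$ and $V_{G^2}$ are discontinuous at $0$, while $V_{G^1\cap G^2}$ is continuous at $0$.
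\end{itemize}
\end{theorem}

There is a counterpart for the Dirichlet problem. Call a boundary point $y$ of a bounded open set \emph{regular} if, for all continuous boundary data $g$, the upper and lower Perron solutions of $F(D^2u)=0$ tend to $g(y)$ at $y$.

\begin{theorem}\label{th:4}
Assume \eqref{eq:F}. Suppose that $\mathscr C$ is not a half-space and that some bounded open set has an irregular boundary point. Then there exist bounded open sets $G^1$, $G^2$ such that $0$ is an irregular boundary point of each of them and a regular boundary point of $G^1\cap G^2$.
\end{theorem}

Thus, in the nonlinear cases of Theorems \ref{th:3} and \ref{th:4}, continuity or regularity at $0$ is not equivalent to any condition $\sum_k c_k(\mathbb R^d\setminus G)=\infty$ in which the set functions $c_k\ge 0$ satisfy
$$c_k(K^1\cup K^2)\le C\,\bigl(c_k(K^1)+c_k(K^2)\bigr)$$
with one constant $C$. This rules out all series of Wiener type made of a fixed power of a Riesz or Sobolev capacity, or of a Hausdorff content. It does not rule out a test in terms of $\cp$ itself.

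The closest earlier works are \cite{Lab00}, on removable singularities, and \cite{LeeLee23}. The latter gives a sufficient condition for regularity in terms of a nonvariational capacity, and a necessary one for concave $F$ with scaling exponent less than one. Non-additivity on null sets was known for a different object, the $p$-harmonic measure on the boundary of a half-plane \cite{LloManWu05}, by a method going back to Wolff \cite{Wol07}. The $p$-capacity, in contrast, is subadditive.

Several of our tools are borrowed. Laminates are used as in \cite{MulSve03}, \cite{ConFarMag05}. Replacing a right-hand side by many tiny holes is the idea of \cite{CioMur82}, and arrays of truncated fundamental solutions appear in \cite{ArmSilSma12} (Remark 3.3). The proof of Theorem \ref{th:2}(b) adapts the nearest point argument of the classical continuity principle \cite{Lan72}. The new ingredient is Lemma \ref{lem:5}, which amplifies any defect of convexity of $\mathscr C$ without bound.

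Section 2 contains the lemmas. Theorem \ref{th:1} is proved in Section 3, Theorem \ref{th:2} in Section 4, and Theorems \ref{th:3} and \ref{th:4} in Section 5.

\section{Auxiliary results}
Let $\Mp(Y)$ and $\Mm(Y)$ be the maximum and the minimum of $\tr(AY)$ over $\lambda I\le A\le\Lambda I$. Then $\Mp$ is subadditive, $\Mm(Y)=-\Mp(-Y)$, and
\begin{equation}\label{eq:pucci}
\Mm(Y)\le F(X+Y)-F(X)\le\Mp(Y).
\end{equation}
In particular, $F(D^2\psi)\le A$ implies $F(D^2(\psi+g))\le A+\Mp(D^2g)$ for $g\in C^2$, and similarly for subsolutions. We fix $\beta>0$ so large that $\Mm(D^2|x|^{-\beta})\ge |x|^{-\beta-2}$ for $x\ne 0$.

The following facts are known. For (A)--(D) see \cite{CraIshLio92} and \cite{CafCab95} (Chapters 3--9). The estimates (C) pass from continuous to semicontinuous functions by inf- and sup-convolution.

\begin{itemize}
\item[(A)] In a bounded open set, let $z$ be a subsolution bounded above and $\psi$ a supersolution bounded below. If $\limsup z\le\liminf\psi$ at each boundary point, then $z\le\psi$.
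\item[(B)] Finite minima and increasing limits of supersolutions are supersolutions. For compact $K\subset B$ the function $\widehat R^B_K$ is a supersolution in $B$. In $B\setminus K$ it coincides with $R^B_K$ and is a continuous solution, and it tends to zero at $\partial B$.
\item[(C)] There are $p_0,C>0$, depending only on $d,\lambda,\Lambda$, such that, with $\|g\|_r=(|B_r|^{-1}\int_{B_r(y)}|g|^{p_0})^{1/p_0}$,
$$\|\psi\|_r\le C\inf_{B_r(y)}\psi,\qquad \sup_{B_{r/2}(y)}z\le C\|\max(z,0)\|_r$$
for nonnegative supersolutions $\psi$ in $B_{2r}(y)$ and subsolutions $z$ in $B_r(y)$.
\item[(D)] For a ball $B$ and a smooth $f\ge 0$ on $\mathbb R^d$ there is $\eta\in C^2(B)$ with $\Mp(D^2\eta)=-f$ and $0\le\eta\le C_B\|f\|_{L^d(B)}$.
\item[(E)] (\cite{ArmSirSma11}, Theorem 3.) The equation $F(D^2\Phi)=0$ has a solution in $\mathbb R^d\setminus\{0\}$ of one of the forms
$$|x|^{-k}\phi(x/|x|),\qquad -\log|x|+\phi(x/|x|),\qquad -|x|^{k}\phi(x/|x|),$$
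where $k>0$ and $\phi$ is positive and continuous on the unit sphere.
\end{itemize}

In the first two cases of (E), putting $\Phi(0)=\infty$ gives a supersolution, so $\cp\{0\}=0$. In the third case (A) shows that $\psi\ge 1+C_r\Phi(\cdot-y)$ in $B_r(y)$ for every nonnegative supersolution $\psi$ in $B_{2r}(y)$ with $\psi(y)\ge 1$. Then no closed set is thin at any of its points, and $\cp\{0\}>0$ by (C) and a chain of balls.

Define the \emph{core} of a supersolution $\psi$ as the complement, in its domain, of the largest open set on which $\psi\in C^2$ and $\Mp(D^2\psi)\le 0$.

\begin{lemma}\label{lem:1}
A finite or countable sum of nonnegative supersolutions is a supersolution if their cores are pairwise disjoint, or if $\mathscr C$ is convex.
\end{lemma}
\emph{Proof.} By (B) it is enough to consider finite sums. If the cores are disjoint, then near each point all terms but at most one are of class $C^2$ with $\Mp(D^2\psi)\le 0$, and \eqref{eq:pucci} applies.

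Let $\mathscr C$ be convex. Truncation and inf-convolution represent each term, locally, as an increasing limit of semiconcave supersolutions. The Hessians of the latter lie in $\mathscr C$ almost everywhere, and so does the Hessian of their sum. By Jensen's lemma (\cite{CraIshLio92}, Lemma A.3) this sum is a supersolution. It remains to pass to the limit. $\square$

\begin{lemma}\label{lem:2}
If $K$ is thin at $y$, then $\widehat R_{y,r}(y)\to 0$ as $r\to 0$, and $K$ has Lebesgue density zero at $y$.
\end{lemma}
\emph{Proof.} Let $m=\widehat R_{y,r_0}(y)<1$ and $\varepsilon>0$. For small $r$ we have $\widehat R_{y,r_0}>m-\varepsilon$ in $B_{2r}(y)$. If $\psi$ is admissible for $R_{y,r_0}$, then $(\psi-m+\varepsilon)/(1-m)$ is admissible for $R_{y,r}$. Hence $\widehat R_{y,r}(y)\le\varepsilon/(1-m)$. Applying (C) to admissible functions, we also get $|K\cap B_\rho(y)|\le (C\widehat R_{y,r}(y))^{p_0}|B_\rho|$ for $\rho\le r$. $\square$

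The next lemma provides an upper and a lower barrier of comparable heights for one small hole.

\begin{lemma}\label{lem:3}
Let $\cp\{0\}=0$. There is $c_*>0$ such that for every sufficiently large $H$ one can find $\rho\in(0,1/8)$ and continuous functions $p\ge 0$ on $\mathbb R^d$ and $q\ge 0$ on $\mathbb R^d\setminus B_\rho$ with the following properties:
\begin{itemize}
\item[(i)] $\supp p\subset B_1$, $F(D^2p)\le 1$ in $\mathbb R^d$, and $p$ equals a constant not less than $c_*H$ on $B_{2\rho}$;
\item[(ii)] $q=0$ outside $B_1$, $F(D^2q)\ge 1$ in $B_1\setminus\overline B_\rho$, and $q\le H$.
\end{itemize}
\end{lemma}
\emph{Proof.} One of the first two cases of (E) occurs. So $c\,\omega(|x|)\le\Phi(x)\le C\omega(|x|)$ for $0<|x|\le 1$, where $\omega(r)=r^{-k}$ or $\omega(r)=1+|\log r|$.

Take $0\le\chi\in C_c^\infty(B_1)$ with $\chi>\Phi$ on $\partial B_{1/4}$. Let $\overline b$ equal $\Phi$ in $B_{1/4}$, $\min(\Phi,\chi)$ in $B_1\setminus B_{1/4}$, and zero elsewhere. Then $F(D^2\overline b)\le C'$ in $\mathbb R^d$ for some $C'>0$.

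Next, $\Psi=\Phi+|x|^2-\max_{\partial B_1}\Phi-2$ is negative on $\partial B_1$ and satisfies $F(D^2\Psi)\ge 2d\lambda$ away from the origin. Choose $r_0\in(0,1)$ with $\Psi\ge 1$ on $\overline B_{r_0}$, and $\kappa>0$ with $\kappa r_0^{-\beta}<1$. Let $\underline b$ equal $\Psi$ in $B_{r_0}$, $\max(\Psi,\kappa(|x|^{-\beta}-1))$ in $B_1\setminus B_{r_0}$, and zero elsewhere. Then $\underline b\ge 0$, and in $B_1\setminus\{0\}$ we have $F(D^2\underline b)\ge c'>0$ and $\underline b/c'\le C''\omega(|x|)$.

For large $H$ define $\rho$ by $C''\omega(\rho)=H$ and put $q=\underline b/c'$, $p=\min(\overline b,c\,\omega(2\rho))/C'$. The ratio $\omega(2\rho)/\omega(\rho)$ is bounded away from zero, which gives $c_*$. $\square$

We shall construct one subsolution and two supersolutions at the same time, so we work with triples $Z=(Z^0,Z^1,Z^2)\in\mathbb S^3$. Call a triple \emph{simple} if it has the form $(t^0\,e\otimes e,\ t^1\,e\otimes e,\ t^2\,e\otimes e)$ with $t\in\mathbb R^3$ and $|e|=1$. For $\Sigma\subset\mathbb S^3$ let $\Sigma^{(0)}=\Sigma$, and let $\Sigma^{(n+1)}$ be the union of all segments $[Y,Y']$ with $Y,Y'\in\Sigma^{(n)}$ and $Y-Y'$ simple. The \emph{lamination hull} is $\Sigma^{\lc}=\bigcup_n\Sigma^{(n)}$.

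Clearly $(\Sigma^{\lc})^{\lc}=\Sigma^{\lc}$, and each point of $\Sigma^{\lc}$ lies in the hull of a finite subset of $\Sigma$. Taking the hull commutes with translations, so the hull of an open set is open. It also commutes with multiplication of the three components by three positive numbers.

The following lemma is standard (cf. \cite{MulSve03}, \cite{ConFarMag05}).

\begin{lemma}\label{lem:4}
Let $Z\in\Sigma^{\lc}$. There are a finite set $\Sigma'\subset\Sigma$ and a constant $C_0$ with the following property. For any bounded open set $O$ and any $\nu>0$ there exist $h\in C_c^\infty(O;\mathbb R^3)$ with $|h|\le\nu$, $|D^2h|\le C_0$, and finitely many disjoint closed balls in $O$ of radii at most $\nu$, covering $O$ up to a set of measure at most $\nu$, on each of which $Z+D^2h$ is a constant element of $\Sigma'$.
\end{lemma}
\emph{Proof.} Let $Z\in\Sigma^{(n)}$. We use induction on $n$. For $n=0$ take $h=0$ and apply Vitali's covering theorem. Otherwise we may assume that $Z-s\Xi$ and $Z+(1-s)\Xi$ lie in $\Sigma^{(n-1)}$, where $0<s<1$ and $\Xi$ is simple with parameters $t$, $e$.

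Take a smooth $1$-periodic function $g$ with $-s\le g''\le 1-s$, such that $g''$ equals $-s$ and $1-s$ on two intervals which nearly fill a period. Take $\chi\in C_c^\infty(O)$, $0\le\chi\le 1$, equal to one on an open subset of nearly full measure. Put
$$h_1(x)=N^{-2}\chi(x)\,g(Ne\cdot x)\,t .$$
For large $N$ this function is uniformly small and $|D^2h_1|\le|\Xi|+1$. Moreover, $Z+D^2h_1$ equals $Z-s\Xi$ and $Z+(1-s)\Xi$ on two disjoint open sets which nearly fill $O$. Add to $h_1$ the functions given by the induction hypothesis in these two sets. $\square$

Let $Q>0$. Call a triple $Y$ \emph{neutral} if
$$F(Y^0)\ge 0,\qquad F(Y^1)\le 0,\qquad F(Y^2)\le 0 .$$
Call it \emph{$Q$-active} if the numbers $\Mm(Y^0)$, $\Mp(Y^1)$, $\Mp(Y^2)$ are negative and
$$\Mp(Y^j)\le Q\,\Mm(Y^0)\quad\text{for at least one } j\in\{1,2\}.$$

\begin{lemma}\label{lem:5}
Suppose that $\mathscr C$ is not convex. For any $Q>0$, every triple of negative definite matrices lies in the lamination hull of the set of triples which are neutral or $Q$-active.
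\end{lemma}
\emph{Proof.} Fix a basis $P_1,\dots,P_m$ of $\mathbb S$ consisting of matrices $e\otimes e$, $|e|=1$, and put $P=P_m$. Let $\mu(X)$ be the unique number with $F(X+\mu(X)P)=0$. The function $\mu$ is positively homogeneous, has the sign of $-F$, and satisfies $\mu(X+tP)=\mu(X)-t$. By \eqref{eq:F},
\begin{equation}\label{eq:mu}
(\lambda/\Lambda)\tr N\le\mu(X)-\mu(X+N)\le(\Lambda/\lambda)\tr N,\qquad N\ge 0 .
\end{equation}
In particular, $\mu$ is Lipschitz. For $\theta>0$ consider the open set
$$\Sigma_\theta=\Bigl\{Z:\ \mu(Z^1)>0,\ \ \mu(Z^2)>0,\ \ \mu(Z^0)<\theta\sqrt{\mu(Z^1)\mu(Z^2)}\Bigr\}.$$

(a) \emph{The triple $J=(-P,-P,-P)$ lies in $\Sigma_\gamma^{\lc}$ for some $\gamma\in(0,1)$.}

It is enough to prove $J\in\Sigma_1^{\lc}$, since a finite subset of $\Sigma_1$ lies in some $\Sigma_\gamma$ with $\gamma<1$. The closed set $\mathscr C$ is not midpoint convex. After subtracting a small multiple of $I$ we therefore get $X^1,X^2$ with
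$$F(X^1)<0,\qquad F(X^2)<0,\qquad F\bigl(\tfrac12(X^1+X^2)\bigr)>0 .$$
Choose positive numbers $\gamma_1,\dots,\gamma_m$ with $\gamma_k>(\Lambda/\lambda)^2\sum_{i<k}\gamma_i$, all so small that
$$X^0=\tfrac12(X^1+X^2)-\sum_i\gamma_iP_i$$
still satisfies $F(X^0)>0$. Write $X^j=\sum_i\xi_i^jP_i$. For $\delta>0$ define the simple triples
$$\Xi_k=\delta(\xi^0_kP_k,\xi^1_kP_k,\xi^2_kP_k),\ \ k<m,\qquad \Xi_m=\delta(\xi^0_mP,\xi^1_mP,\xi^2_mP)-J,$$
and put $Z_0=J$, $Z_k=Z_{k-1}+\Xi_k$, $Y_k=Z_{k-1}-\Xi_k$. Then $Z_{k-1}$ is the midpoint of $[Y_k,Z_k]$, and $Z_m=\delta(X^0,X^1,X^2)\in\Sigma_1$. So it suffices to show that $Y_k\in\Sigma_1^{\lc}$ for each $k$ and all small $\delta$.

We have $Y_k^j=M+\delta A^j$, where $M=-P$ for $k<m$ and $M=-2P$ for $k=m$. The matrices $A^j=\sum_{i<k}\xi^j_iP_i-\xi^j_kP_k$ do not depend on $\delta$, and
$$\Gamma:=A^0-\tfrac12(A^1+A^2)=\gamma_kP_k-\sum_{i<k}\gamma_iP_i .$$
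By Rademacher's theorem, for almost every $s\in\mathbb R^m$ the function $\mu$ is differentiable at all $2^m$ points $M'=M+\sum_i\pm s_iP_i$. Fix such an $s$, so small that $\mu(M')>0$ at these points. The triple $Y_k$ is the centre of a parallelepiped with simple edges and vertices $(M'+\delta A^j)_{j=0,1,2}$. Hence it lies in the hull of these vertices. If $\ell$ is the differential of $\mu$ at $M'$, then
$$\mu(M'+\delta A^0)-\sqrt{\mu(M'+\delta A^1)\,\mu(M'+\delta A^2)}=\delta\,\ell(\Gamma)+o(\delta).$$
By \eqref{eq:mu}, $\ell(\Gamma)\le-(\lambda/\Lambda)\gamma_k+(\Lambda/\lambda)\sum_{i<k}\gamma_i<0$. Thus all the vertices lie in $\Sigma_1$ for small $\delta$, and (a) is proved.

(b) \emph{For every $\theta>0$ we have $\Sigma_\theta\subset\Sigma_{\theta\sqrt\gamma}^{\lc}$.}

Let $Z\in\Sigma_\theta$. If $\mu(Z^0)\le 0$, then $Z\in\Sigma_{\theta\sqrt\gamma}$. Otherwise put $k^0=\mu(Z^0)$ and $k^j=\sqrt\gamma\,\mu(Z^j)$ for $j=1,2$, and let $\Xi=(k^0P,k^1P,k^2P)$. For $t>0$ the triple $Z$ lies on the segment $[Z+\Xi,Z-t\Xi]$. On the components of $Z+\Xi$ the function $\mu$ takes the values $0$, $(1-\sqrt\gamma)\mu(Z^1)$, $(1-\sqrt\gamma)\mu(Z^2)$. So $Z+\Xi\in\Sigma_{\theta\sqrt\gamma}$.

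Let $T_t$ multiply the $j$th component of a triple by $tk^j$. Then $T_t^{-1}(Z-t\Xi)\to J$ as $t\to\infty$. Since $\Sigma_\gamma^{\lc}$ is open, $Z-t\Xi\in(T_t\Sigma_\gamma)^{\lc}$ for large $t$. Finally, $T_t\Sigma_\gamma=\Sigma_{\theta'}$ with $\theta'=\gamma k^0/\sqrt{k^1k^2}<\theta\sqrt\gamma$. This proves (b).

(c) A triple of negative definite matrices belongs to some $\Sigma_\theta$. Iterating (b), we see that it belongs to $\Sigma_\theta^{\lc}$ with $\theta=\lambda/(Q\Lambda)$. It remains to treat an arbitrary $Y\in\Sigma_\theta$ for this $\theta$. Put $\mu^j=\mu(Y^j)$. If $\mu^0\le 0$, then $Y$ is neutral. Otherwise let $\Xi=(\mu^0P,\mu^1P,\mu^2P)$. Then $Y+\Xi$ is neutral, and as $t\to\infty$,
$$t^{-1}\Mm(Y^0-t\mu^0P)\to-\Lambda\mu^0,\qquad t^{-1}\Mp(Y^j-t\mu^jP)\to-\lambda\mu^j,\quad j=1,2.$$
Since $\lambda\max(\mu^1,\mu^2)\ge\lambda\sqrt{\mu^1\mu^2}>Q\Lambda\mu^0$, the triple $Y-t\Xi$ is $Q$-active for large $t$. $\square$

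\section{Proof of Theorem 1}
\emph{Step 1.} Let $\mathscr C$ be convex. By Lemma \ref{lem:1}, a sum of admissible functions is admissible for the union of the corresponding sets. This gives (ii), and hence (iii) and (iv).

Let $K^1$, $K^2$ be thin at $y$ and let $\varepsilon>0$. By Lemma \ref{lem:2} there is $r>0$ such that, for each $\rho\le r$, the sets $K^j\cap\overline B_r(y)$ have admissible functions $\psi^j$ in $B_{2r}(y)$ with $\inf_{B_\rho(y)}\psi^j<\varepsilon$. By (C), $\inf_{B_\rho(y)}(\psi^1+\psi^2)\le C\varepsilon$ with $C$ independent of $\rho$ and $\varepsilon$. Taking $C\varepsilon<1$, we get (v).

In the remaining steps $\mathscr C$ is not convex. We show that (iii), (iv) and (v) fail. Then (ii) fails as well.

\emph{Step 2.} Let $O\subset B_1$ be open, let $K_0\subset O$ be compact and let $\varepsilon\in(0,1)$. For $j=1,2$ we construct compact sets $K^j$, open sets $O^j$ with $K^j\subset O^j\subset\overline{O^j}\subset O$, and continuous nonnegative supersolutions $w^j$ in $B_2$, such that:
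\begin{itemize}
\item[(P1)] $w^j\ge 1$ on $O^j$, and $w^j\le\varepsilon$ outside $O$;
\item[(P2)] the core of $w^j$ lies in $O\setminus(O^1\cup O^2)$;
\item[(P3)] if $\psi\ge 0$ is a supersolution in $O$ and $\psi\ge 1$ on $K^1\cup K^2$, then $\psi\ge 1-\varepsilon$ on $K_0$.
\end{itemize}
In this step $C$ denotes constants depending only on $d,\lambda,\Lambda$.

Take $\zeta\in C_c^\infty(O)$ with $0\le\zeta\le 1$ and $\zeta=1$ on $K_0$, and take $L>0$ with $D^2\zeta+LI\ge 0$. Let $\kappa>0$, and put
$$Q=\frac1{c_*\kappa},\qquad Z=(-LI,-\kappa I,-\kappa I).$$
Apply Lemmas \ref{lem:5} and \ref{lem:4} with a small $\nu\le\kappa$. We obtain $h=(h^0,h^1,h^2)$ and balls $D_i=B_{s_i}(z_i)$ with disjoint closures in $O$, on which $Z+D^2h=Y_i$. Each $Y_i$ is neutral or $Q$-active, and belongs to a finite set independent of $\nu$.

Call the index $i$ active if $Y_i$ is $Q$-active, and neutral otherwise. For active $i$ put $A_i=-\Mm(Y^0_i)>0$. Divide the active indices into two classes $\mathscr I^1$, $\mathscr I^2$ so that $\Mp(Y_i^j)\le-QA_i$ for $i\in\mathscr I^j$.

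If $\nu$ is small, Lemma \ref{lem:3} applies with $H=\kappa/(A_is_i^2)$ for each active $i$. With the resulting $\rho=\rho_i$, $p$ and $q$, put
$$p_i(x)=QA_is_i^2\,p\Bigl(\frac{x-z_i}{s_i}\Bigr),\qquad q_i(x)=A_is_i^2\,q\Bigl(\frac{x-z_i}{s_i}\Bigr),$$
$$K^j=\bigcup_{i\in\mathscr I^j}\overline B_{\rho_is_i}(z_i),\qquad O^j=\bigcup_{i\in\mathscr I^j}B_{2\rho_is_i}(z_i).$$
Then $\supp p_i\subset D_i$, $F(D^2p_i)\le QA_i$, and on $B_{2\rho_is_i}(z_i)$ the function $p_i$ is a constant not less than $Qc_*\kappa=1$. Also $0\le q_i\le\kappa$, $q_i=0$ outside $D_i$, and $F(D^2q_i)\ge A_i$ in $D_i\setminus(K^1\cup K^2)$.

The compact set
$$S=\Bigl(\supp h\cup\supp\zeta\cup\bigcup_i\overline{D_i}\Bigr)\setminus\bigcup_iD_i$$
has measure at most $\nu$. The functions $|\Mp(D^2h^j)|$ and $|\Mm(D^2\zeta+D^2h^0)|$ are bounded by a constant $C_1$ independent of $\nu$. So, for small $\nu$, there is a smooth $f$ with
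$$f\ge d\Lambda\kappa\ \text{ everywhere},\qquad f\ge C_1\ \text{ on } S,\qquad \|f\|_{L^d(B_2)}\le C\kappa .$$
By (D) there is $\eta\in C^2(B_2)$ with $\Mp(D^2\eta)=-f$ and $0\le\eta\le C\kappa$.

For $j=1,2$ define
$$g^j=\kappa+h^j+\eta\ge 0,\qquad w^j=g^j+\sum_{i\in\mathscr I^j}p_i .$$
In $D_i$ we have $D^2g^j=Y_i^j+(\kappa I+D^2\eta)$ and $\Mp(\kappa I+D^2\eta)\le 0$. Hence $F(D^2g^j)\le F(Y^j_i)\le 0$ in a neutral ball. In an active ball $\Mp(D^2g^j)\le\Mp(Y^j_i)<0$, and for $i\in\mathscr I^j$ this number is at most $-QA_i$, which compensates for $p_i$. Near a point outside all the $D_i$ we have $w^j=g^j$, and at such a point $\Mp(D^2g^j)\le\Mp(D^2h^j)-f\le 0$.

Thus $w^j$ is a supersolution, and its core lies in $\bigcup_i\overline{D_i}\setminus(O^1\cup O^2)$. Moreover, $w^j\ge 1$ on $O^j$ and $w^j\le C\kappa$ outside $O$. This gives (P1) and (P2) for small $\kappa$.

To prove (P3), put $\Omega=\{\zeta>0\}\setminus(K^1\cup K^2)$ and consider on $\overline\Omega$ the continuous function
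$$z=g^0+\sum_{i\ \text{active}}q_i,\qquad g^0=\zeta+h^0-\eta-2\kappa .$$
We have $\zeta-C\kappa\le z\le\zeta$. Let us check that $z$ is a subsolution in $\Omega$. In $D_i$,
$$D^2g^0=Y_i^0+(LI+D^2\zeta-D^2\eta),\qquad \Mm(LI+D^2\zeta-D^2\eta)\ge f\ge 0 .$$
So $F(D^2g^0)\ge F(Y_i^0)\ge 0$ in a neutral ball. In an active ball $\Mm(D^2g^0)\ge-A_i$, and $q_i$ compensates for this. Any other point of $\Omega$ belongs to $S$, where $\Mm(D^2g^0)\ge f-C_1\ge 0$. At such a point the nonnegative function $\sum q_i$ vanishes, so every test function touching it from above has a nonnegative Hessian. The subsolution inequality follows from \eqref{eq:pucci}.

At a point of $\partial\Omega$ either $\zeta=0$ or the point lies in $K^1\cup K^2$. For $\psi$ as in (P3) this gives $z\le\zeta\le\psi$ on $\partial\Omega$. By (A), $\psi\ge\zeta-C\kappa$ in $\Omega$, and (P3) follows for small $\kappa$.

\emph{Step 3.} Put $K_0=\overline B_{1/2}$ and $O_0=B_1$. Comparison with a small multiple of $|x|^{-\beta}-2^{-\beta}$ shows that $\cp K_0>0$. Step 2 gives compact sets with
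$$\cp K^1\le\varepsilon,\qquad\cp K^2\le\varepsilon,\qquad\cp(K^1\cup K^2)\ge(1-\varepsilon)\cp K_0 .$$
So (iv) fails.

Now iterate. For $n\ge 1$ apply Step 2 to $K_{n-1}\subset O_{n-1}$ and $\varepsilon_n=2^{-n-2}$. Denote the resulting objects by $K_n^j$, $O_n^j$, $w_n^j$, and put $K_n=K_n^1\cup K_n^2$, $O_n=O_n^1\cup O_n^2$. Let
$$K=\bigcap_n\overline{O_n}=\bigcap_nO_n,\qquad u^j=\sum_{n\ge 1}w_n^j .$$
The core of $w_n^j$ lies in $O_{n-1}\setminus O_n$. By Lemma \ref{lem:1}, $u^j$ is a supersolution, and by (P1) it is finite outside $K$. Each point of $K$ belongs to infinitely many of the sets $O_n^1$ or to infinitely many of the sets $O_n^2$. Hence $K=\{u^1=\infty\}\cup\{u^2=\infty\}$. Each of these two sets has zero capacity, because $tu^j$ is admissible for it for all $t>0$.

Let $\psi$ be admissible for $K$. The open set $\{\psi>1/2\}$ contains $K$, so it contains $K_N$ for some $N$. Applying (P3) $N$ times, we get $\psi\ge\frac12\prod_n(1-\varepsilon_n)\ge\frac14$ on $K_0$. Therefore $\cp K\ge\frac14\cp K_0>0$. This disproves (iii) and proves the last assertion of the theorem.

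\emph{Step 4.} We define radii $r_n$ and supersolutions $b_n$ recursively, starting from $r_1=1/2$. Given $r_n$, put $s=r_n/4$ and
$$b_n(x)=t\Bigl(s^2p(x/s)+\frac{4-|x|^2}{2d\lambda}\Bigr),\qquad t=\frac{d\lambda}8,$$
where $p$ and $\rho$ come from Lemma \ref{lem:3} with $H$ so large that $ts^2c_*H\ge 1$. Put $r_{n+1}=\rho s$. Then $b_n$ is a nonnegative supersolution in $B_2$ with core in $B_{r_n/4}$. It satisfies $b_n\le 1/4$ outside $B_{r_n/4}$ and $b_n\ge 1$ in $B_{2r_{n+1}}$.

The annuli $\{r_n/2<|x|<2r_n\}$ are disjoint. Apply Step 2 to the $n$th annulus, the sphere $\partial B_{r_n}$ and $\varepsilon_n=2^{-n-2}$. Denote the resulting sets and functions again by $K_n^j$, $w_n^j$. The sets
$$K^j=\{0\}\cup\bigcup_{n\ge 1}K_n^j\subset B_1,\qquad j=1,2,$$
are compact. By Lemma \ref{lem:1}, $b_N+\sum_{n\le N}w_n^j$ is admissible for $K^j$ in $B_2$. It does not exceed $1/2$ on the sphere $|x|=r_N/3$. Hence $K^1$ and $K^2$ are thin at $0$.

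Let $r>0$ and let $\psi$ be admissible for $(K^1\cup K^2)\cap\overline B_r$ in $B_{2r}$. If $2r_n\le r$, then (P3) gives $\psi\ge 1-\varepsilon_n$ on $\partial B_{r_n}$, and (A) extends this bound to $B_{r_n}$. So $K^1\cup K^2$ is not thin at $0$, and (v) fails. $\square$

\section{Proof of Theorem 2}
Call a compact set $S$ \emph{negligible} if, for some ball $B\supset S$, the function $R^B_S$ vanishes at some point. Compact sets of zero capacity are negligible.

\emph{Step 1.} Let $S$ be negligible. We claim that $|S|=0$, and that for any open $N\supset S$ and any $t>0$ there is a lower semicontinuous $b\ge 0$ with compact support in $N$ such that
\begin{equation}\label{eq:b}
b\ge 1\ \text{ on } S,\qquad F(D^2b)\le t\ \text{ in }\mathbb R^d .
\end{equation}
By (C) and a chain of balls, there are admissible functions $\psi_n$ for $S$ in $B$ which tend to zero in $L^{p_0}_{\mathrm{loc}}(B)$. Hence $|S|=0$. Let $S_\delta$ be the closed $\delta$-neighbourhood of $S$ and put $u_\delta=\widehat R^B_{S_\delta}$. Each $2\psi_n$ is admissible for $S_\delta$ when $\delta$ is small. So $u_\delta\to 0$ in $L^{p_0}_{\mathrm{loc}}(B)$ as $\delta\to 0$. By (B) and (C) the convergence is locally uniform in $B\setminus S$.

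Choose an open $N'\supset S$ and $0\le\chi\in C_c^\infty(N\cap B)$ with $\chi>0$ on $\overline{N'}$ and $F(D^2\chi)\le t$. For small $\delta$ we have $S_\delta\subset N'$ and $u_\delta<\chi$ near $\partial N'$. Let $b$ equal $u_\delta$ in $N'$, $\min(u_\delta,\chi)$ in $B\setminus N'$, and zero outside $B$. This function satisfies \eqref{eq:b}.

If $S\subset\overline B_1$ and $x_0\notin N$, then $b+t(4-|x|^2)/(2d\lambda)$ is admissible in $B_2$ and is at most $Ct$ at $x_0$. Thus negligible subsets of $\overline B_1$ have zero capacity.

\emph{Step 2.} Let $S$ be negligible, let $\Omega$ be open and let $u$ be a bounded continuous subsolution in $\Omega\setminus S$. We show that
$$u^*(x)=\limsup_{x'\to x,\ x'\notin S}u(x')$$
is a subsolution in $\Omega$ (cf. \cite{Lab00}).

If not, there are a ball $B'$ with $\overline{B'}\subset\Omega$, a quadratic polynomial $\varphi$ and a point $x_1\in B'\setminus S$ such that $F(D^2\varphi)<0$, $u^*\le\varphi$ on $\partial B'$, and $u(x_1)>\varphi(x_1)$. Put $A=\max_{\overline{B'}}(u^*-\varphi)>0$ and $A'=1+|\Mp(D^2\varphi)|$. Take an open $N\supset S$ of small measure with $x_1\notin N$, and take $b$ as in \eqref{eq:b} with $t=1/A$. Let $f\in C_c^\infty(N)$ satisfy $0\le f\le A'$ and $f=A'$ on $\supp b$. Let $\eta$ be given by (D) in a fixed ball containing $\overline{B'}$.

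By \eqref{eq:pucci}, $\varphi+Ab+\eta$ is a supersolution. It dominates $u^*$ on the boundary of $B'\setminus S$. So (A) gives
$$u(x_1)\le\varphi(x_1)+\eta(x_1)\le\varphi(x_1)+CA'|N|^{1/d},$$
which is impossible when $|N|$ is small.

\emph{Step 3.} Let $K\subset B_2$ and $S\subset\overline B_1$ be compact, with $\cp S=0$. By Step 2, the restriction of $R^{B_2}_{K\cup S}$ to $B_2\setminus(K\cup S)$ extends to a subsolution in $B_2\setminus K$. It is bounded by one and tends to zero at $\partial B_2$. By (A) it lies below every function admissible for $K$. Hence
\begin{equation}\label{eq:KS}
R^{B_2}_{K\cup S}=R^{B_2}_K\quad\text{outside } K\cup S .
\end{equation}
This proves the first assertion of (a).

Let $S_n\subset\overline B_1$ be compact sets of zero capacity and let $\varepsilon>0$. Put $K_0=\varnothing$, and suppose that $K_{n-1}\subset B_{5/4}$ is compact with $R^{B_2}_{K_{n-1}}(x_0)<\varepsilon$. By \eqref{eq:KS}, some supersolution $\psi\ge 0$ in $B_2$ satisfies $\psi(x_0)<\varepsilon$ and $\psi>1$ on $K_{n-1}\cup S_n$. Let $K_n\subset B_{5/4}\cap\{\psi>1\}$ be a compact neighbourhood of $K_{n-1}\cup S_n$. Then $R^{B_2}_{K_n}(x_0)<\varepsilon$, and the construction continues. The increasing limit of $\widehat R^{B_2}_{K_n}$ is admissible for $\bigcup_nS_n$ and is at most $\varepsilon$ at $x_0$. This completes the proof of (a).

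\emph{Step 4.} Consider the compact sets
$$S=\bigl\{x\in K\cap\overline{B'}\cap\overline B_1:\ \widehat R^{B}_{K\cap\overline{B'}}(x)\le 1-1/n\bigr\},$$
where $n\ge 1$, $B'$ is a ball with rational centre and radius, and $B$ is the concentric ball of twice the radius. They cover the set in (b), because $R^B_{K\cap\overline{B'}}\le R_{y,r}$ for all small $B'\ni y$. By (a) and Step 1, it suffices to show that each point of such an $S$ has a negligible compact neighbourhood relative to $S$.

Put $u=\widehat R^B_S$. Then $u\le 1-1/n$ on $S$, so $S$ has empty interior. Define $u^*$ as in Step 2, and let $S^*=\{z\in S:u^*(z)=1\}$. This set is compact.

Let $z\in S\setminus S^*$. There are $\theta\in(0,1)$ and a ball $B''=B_\rho(z)\subset B$ such that $u\le\theta$ in $B''\setminus S$. Put $S'=S\cap\overline B_{\rho/2}(z)$ and $u'=R^{B''}_{S'}$. Then $u'\le u\le\theta$ in $B''\setminus S$, and by continuity $u'\le\theta$ in $B''\setminus S'$. By (A), in $B''\setminus S'$ the solution $u'/\theta$ lies below every function admissible for $S'$. So $u'/\theta\le u'$ there, which means that $u'=0$ and $S'$ is negligible.

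It remains to prove that $S^*$ is empty. By the previous paragraph and Steps 1 and 2, in $B\setminus S^*$ the function $u^*$ is a subsolution and equals $u$ almost everywhere. Suppose $S^*\ne\varnothing$ and put $M=\sup_{S^*}u<1$. Given $\varepsilon>0$, choose $z\in S^*$ with $u(z)>M-\varepsilon$, and then $\rho>0$ such that $w=u-M+\varepsilon$ is positive in $B_{6\rho}(z)\subset B$. Choose $x\in B_\rho(z)\setminus S$ with $u(x)>1-\varepsilon$. Let $z'$ be a point of $S^*$ nearest to $x$, and let $r=|x-z'|<\rho$.

Apply the second estimate of (C) to $u^*-M+\varepsilon$ in $B_r(x)$. Then apply the first to $w$ on $B_{2r}(z')\supset B_r(x)$. We get
$$1-M\le w(x)\le Cw(z')\le C\varepsilon,$$
where $C$ does not depend on $\varepsilon$. This is impossible for small $\varepsilon$. $\square$

\section{Proofs of Theorems 3 and 4}
\emph{Step 1.} Assume \eqref{eq:sigma} and let $F(X)=\inf_u\tr(a(u)X)$. Let $K=\mathbb R^d\setminus G$ and $y\in\partial G$. Note that $V_G=0$ on $K$. We show that $V_G$ is discontinuous at $y$ if and only if $K$ is thin at $y$.

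Let $v(t,x)$ be the value of the same problem started at time $t$. Since the dynamics do not depend on time, $0\le v(t,x)\le V_G(x)$. By \cite{Rok12} (Theorem 1), $v$ is lower semicontinuous, and $v(t,x)\ge\mathsf E[\theta-t+v(\theta,X_\theta)]$ for all controls and all stopping times $t\le\theta\le\tau$ of the problem started at $(t,x)$. With constant controls, It\^o's formula gives the viscosity inequality
\begin{equation}\label{eq:hjb}
v_t-F(-D^2v)+1\le 0\quad\text{in }(0,T)\times G .
\end{equation}
Let $\psi\le 1$ be admissible for $R_{y,r}$, and put $\kappa=(1/T+2d\Lambda/r^2)^{-1}$. The function
$$\kappa\bigl(1-t/T-|x-y|^2/r^2-\psi(x)\bigr)$$
satisfies the inequality opposite to \eqref{eq:hjb} in $(0,T)\times(G\cap B_r(y))$. It is nonpositive on the lateral and terminal boundary. By parabolic comparison (\cite{CraIshLio92}, Theorem 8.2) it does not exceed $v$. Letting $t\downarrow 0$ and taking the infimum over $\psi$, we get
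$$V_G(x)\ge\kappa\bigl(1-|x-y|^2/r^2-R_{y,r}(x)\bigr),\qquad x\in G\cap B_r(y).$$
Thus thinness implies $\limsup_{x\to y}V_G(x)>0$.

Conversely, $F$ is concave, so $R_{y,r}$ is of class $C^2$ in $G\cap B_{2r}(y)$ by the Evans--Krylov theorem \cite{CafCab95}. There $\tr(a(u)D^2R_{y,r})\ge 0$ for all $u$. Take any control and a starting point $x\in G\cap B_{2r}(y)$. Let $\theta$ be the minimum of $T$ and the exit time from this set. The process $R_{y,r}(X_s)$ is a local submartingale on $[0,\theta)$ with values in $[0,1]$, and $R_{y,r}$ tends to zero at $\partial B_{2r}(y)$. Hence $\mathsf P(|X_\theta-y|=2r)\le 1-R_{y,r}(x)$. Outside this event $\tau=\theta$. It\^o's formula for $|X_s-y|^2$ gives $\mathsf E\theta\le 2r^2/(d\lambda)$. Therefore
$$V_G(x)\le\frac{2r^2}{d\lambda}+T\bigl(1-R_{y,r}(x)\bigr).$$
If $K$ is not thin at $y$, we let $x\to y$ and then $r\to 0$, and obtain continuity at $y$.

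\emph{Step 2.} Theorem \ref{th:3}(a) now follows from Theorem \ref{th:2}(b). The Newtonian or logarithmic kernel of any one of the operators $\tr(a(u)D^2)$ is a supersolution with a pole, so $\cp\{0\}=0$.

If all $a(u)$ are proportional, then $\mathscr C$ is a half-space. Condition (v) of Theorem \ref{th:1} then excludes the sets $G^1$, $G^2$. Otherwise there are $u$, $u'$ and $X$ with $\tr(a(u)X)<0<\tr(a(u')X)$. For small $\varepsilon>0$ both $X+\varepsilon I$ and $-X+\varepsilon I$ lie in $\mathscr C$, but their midpoint does not. So $\mathscr C$ is not convex. Take closed sets $K^1$, $K^2$ which are thin at $0$ and whose union is not, and put $G^j=B_1\setminus K^j$. By Lemma \ref{lem:2} both $K^j$ have density zero at the origin, so it is a boundary point of $G^1$, $G^2$ and $G^1\cap G^2$. Step 1 completes the proof of Theorem \ref{th:3}.

\emph{Step 3.} Now let $F$ be any operator satisfying \eqref{eq:F}, and put $\widetilde F(X)=-F(-X)$. We recall why a boundary point $y$ of a bounded open set $G$ is regular if and only if $K=\mathbb R^d\setminus G$ is thin at $y$ for neither $F$ nor $\widetilde F$ (cf. \cite{LeeLee23}). Denote by $\underline Hg$ the lower Perron solution.

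Let $g\ge g(y)-\varepsilon$ on $\partial G\cap B_{2r}(y)$, and extend $R_{y,r}$ by zero. Then $g(y)-\varepsilon-(\operatorname{osc}g)(1-R_{y,r})$ is a subsolution in $G$ whose upper limits on $\partial G$ do not exceed $g$. So, if $K$ is not thin at $y$ for $F$, then $\liminf_{x\to y}\underline Hg(x)\ge g(y)$.

Conversely, take $g=1-|x-y|^2/r^2$, which is a supersolution. By (A), each function in the lower Perron class is bounded by $g$ in $G$. By (A) again, in $G\cap B_r(y)$ it is bounded by each function admissible for $R_{y,r}$. Hence $\underline Hg\le R_{y,r}$ there, and regularity excludes thinness. A change of sign gives the corresponding statements for the upper Perron solution and $\widetilde F$. Since the lower solution does not exceed the upper one, the equivalence follows.

\emph{Step 4.} Let $\mathscr T$ and $\widetilde{\mathscr T}$ be the families of closed sets which contain $0$ and are thin there for $F$ and for $\widetilde F$, respectively. Each family contains, together with a set, all its closed subsets containing $0$. By the assumption of Theorem \ref{th:4}, $\mathscr T\cup\widetilde{\mathscr T}$ is nonempty. If it contains two sets $K^1$, $K^2$ but not their union, then $G^j=B_1\setminus K^j$ are the required open sets, by Step 3 and Lemma \ref{lem:2}.

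Suppose, to the contrary, that $\mathscr T\cup\widetilde{\mathscr T}$ is closed under finite unions. Then one of the two families contains the other, since the union of a member of $\mathscr T\setminus\widetilde{\mathscr T}$ and a member of $\widetilde{\mathscr T}\setminus\mathscr T$ belongs to neither. By symmetry let $\widetilde{\mathscr T}\subset\mathscr T$. Then $\mathscr T$ is nonempty, so $\cp\{0\}=0$ by the remark following (E). Also $\mathscr T$ is closed under finite unions, so $\mathscr C$ is convex by Theorem \ref{th:1}.

It follows that $\mathscr C$ lies in a half-space $\{\ell\le 0\}$, where $\ell\ne 0$ is linear. If $\ell(X)<0$, then $-X\notin\mathscr C$, that is, $\widetilde F(X)<0$. Thus
$$\mathscr C\subset\{\ell\le 0\}\subset\widetilde{\mathscr C}:=\{\widetilde F\le 0\}.$$
Hence supersolutions for $F$ are supersolutions for $\widetilde F$, and $\mathscr T\subset\widetilde{\mathscr T}$. We may now repeat the argument with $F$ and $\widetilde F$ interchanged, which gives $\widetilde{\mathscr C}\subset\mathscr C$. So $\mathscr C$ is a half-space. This contradiction proves Theorem \ref{th:4}. $\square$

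\end{document}
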